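# How far beyond the feasible set must a smoothing function be convex? Sharp thresholds for the smoothing accelerated proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing accelerated proximal gradient (SAPG) algorithm of Bian and Wu evaluates gradients at extrapolated points, which may be infeasible, while its smoothing function is assumed convex only on the feasible set. We determine how far beyond this set convexity must extend, when the loss is convex on $\mathbb R^n$ and all other conditions on the smoothing function hold globally. Let $\mu$ be the smoothing parameter. On a bounded feasible set, convexity up to distance $C\mu^{2/3}$, with an explicit problem-dependent $C$, gives the rate $o(\ln^\sigma k/k)$ and convergence of the iterates. For every nondecreasing width $o(\mu^{2/3})$, we construct a problem on the unit ball of $\mathbb R^3$ in which every iterate maximizes the objective. Thus the convergence theorems for SAPG fail under their stated hypotheses. For general closed convex sets, the critical width is of order $(\mu/\ln^\sigma(1/\mu))^{1/2}$. Finally, we take width zero and allow deterministic adaptive parameter rules, with one extrapolated point per iteration, extrapolation coefficients in $[0,1]$ and step sizes $O(\mu)$. The best dimension-free error bound after $N$ such iterations is exactly of order $N^{-3/4}$. For smooth losses that are convex only on the feasible set, it is of order $N^{-3/2}$.

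## 1 Introduction

We consider the constrained composite problem
$$\min_{x\in\mathcal X}\ f(x):=c(x)+g(x),\tag{1.1}$$
where $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, $c:\mathbb R^n\to\mathbb R$ is convex, and $g$ is proper, lower semicontinuous and convex. We assume that the optimal value $f^*$ is finite and attained, and write
$$\operatorname{prox}_{sg}(y):=\arg\min_{x\in\mathcal X}\left\{sg(x)+\tfrac12\|x-y\|^2\right\}.$$

For smooth $c$, FISTA [3] has the rate $O(1/k^2)$. A small change in its extrapolation coefficients gives convergence of the iterates [8] and the rate $o(1/k^2)$ [1]. For nonsmooth $c$, Nesterov [12] applied acceleration to a fixed smooth approximation. Decreasing the smoothing parameter during the run gives $O(\ln k/k)$ [7], and $O(1/k)$ for smoothing by a quadratic proximity function [16]. Bian and Wu [5] used the general smoothing functions $\tilde c(x,\mu)$ of [4] in the iteration
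$$\begin{aligned}
&y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=T_k(\mu_{k+1},\gamma_{k+1}),\\
&T_k(\mu,\gamma):=\operatorname{prox}_{\gamma\mu g}\big(y^k-\gamma\mu\nabla\tilde c(y^k,\mu)\big).
\end{aligned}\tag{1.2}$$
For their choice of parameters, the SAPG algorithm, they state the rate $o(\ln^\sigma k/k)$ with $\sigma\in(\frac12,1]$ and convergence of $\{x^k\}$ to a minimizer. All our references to [5] concern its arXiv version of October 2021.

In [5], $\tilde c(\cdot,\mu)$ is assumed convex on $\mathcal X$. The proof of [5, Lemma 3.2], however, uses the gradient inequality at $y^k$, which need not belong to $\mathcal X$. This is harmless when the hypotheses hold on all of $\mathbb R^n$, as they do for Huber smoothing of the $\ell_1$ loss.

Infeasible extrapolation is a recognized difficulty [9], and it is usually avoided by changing the algorithm. One can use convex combinations [2] or project the extrapolated point [6]. The closest work to ours is that of Nishioka and Kanno [13]. They point out that SAPG may need infeasible gradients, and they design a feasible method with rate $O(\ln k/k)$. Drori [10] shows that smooth convex functions on a convex subset need not satisfy the inequalities that hold on the whole space. Tao [15] gives counterexamples to sequential convergence for a different family of variable smoothing methods.

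These works leave two questions open. First, can SAPG actually fail, and how much convexity outside $\mathcal X$ prevents failure? Second, what can (1.2) achieve with convexity on $\mathcal X$ alone, if its parameters are chosen as well as possible? To isolate the role of convexity, we impose all other conditions on $\tilde c$ globally.

Suppose that $\tilde c(\cdot,\mu)$ is convex up to distance $r(\mu)$ from $\mathcal X$. Theorems 3.1, 4.1 and 4.2 show that the critical order of $r(\mu)$ is
$$\mu^{2/3}\quad\text{for bounded }\mathcal X,\qquad\qquad\Big(\frac{\mu}{\ln^\sigma(1/\mu)}\Big)^{1/2}\quad\text{for general }\mathcal X.$$
The first exponent has a simple explanation. If the iterates move along a unit sphere with speed $v$, the extrapolated points lie about $v^2$ outside it. Each projection removes speed of order $v^3$, and a gradient step can restore speed of order $\mu$. The two effects balance when $v^2$ is of order $\mu^{2/3}$.

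Theorems 5.1 and 5.2 answer the second question. For a class of parameter rules that includes backtracking and adaptive restarts, the optimal dimension-free error is of order $N^{-3/4}$. This is a limit of the iteration (1.2), and does not apply to methods that keep their gradient evaluations feasible.

Section 2 introduces the smoothing functions and the building blocks of our examples. Section 3 proves the sufficient conditions, and Section 4 proves that their orders are sharp. Section 5 treats general parameter rules.

**Notations.** The norm is Euclidean, $P_{\mathcal X}$ is the projection onto $\mathcal X$, and $a_+=\max\{a,0\}$. We set $\mathcal X_r=\{x:\operatorname{dist}(x,\mathcal X)\le r\}$. The symbol $\nabla$ refers to the variable $x$. For a sequence, $\Delta^2z_k=z_{k+1}-2z_k+z_{k-1}$.

## 2 Preliminary results and examples

A *width* is a nondecreasing function $r:(0,\infty)\to[0,\infty)$.

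**Definition 2.1.** Let $r$ be a width and $\kappa,L>0$. We call $\tilde c$ an *$r$-smoothing function* of $c$ with constants $(\kappa,L)$ if, for all $x\in\mathbb R^n$ and $\mu,\mu'>0$:

- (i) $\tilde c(\cdot,\mu)$ is continuously differentiable on $\mathbb R^n$;
- (ii) $\tilde c(z,\nu)\to c(x)$ as $z\to x$ and $\nu\downarrow0$;
- (iii) every cluster point of $\nabla\tilde c(z,\nu)$ as $z\to x$ and $\nu\downarrow0$ belongs to $\partial c(x)$;
- (iv) $\tilde c(\cdot,\mu)$ is convex on $\mathcal X_{r(\mu)}$;
- (v) $|\tilde c(x,\mu)-\tilde c(x,\mu')|\le\kappa|\mu-\mu'|$;
- (vi) $\nabla\tilde c(\cdot,\mu)$ is $L/\mu$-Lipschitz on $\mathbb R^n$.

In [5, Definition 2.1], conditions (iii)–(vi) are required only on $\mathcal X$. So every $r$-smoothing function, even with $r=0$, satisfies that definition. Conditions (ii) and (v) give
$$|\tilde c(x,\mu)-c(x)|\le\kappa\mu.\tag{2.1}$$

**Lemma 2.1.** *With $G:=8\sqrt{\kappa L}$, we have $\|\nabla\tilde c(x,\mu)-\nabla\tilde c(x',\mu)\|\le G$ for all $x,x'$ and $\mu>0$.*

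*Proof.* Let $p\in\partial c(x)$. By (2.1) and (vi),
$$\langle p,d\rangle\le c(x+d)-c(x)\le\langle\nabla\tilde c(x,\mu),d\rangle+\frac L{2\mu}\|d\|^2+2\kappa\mu.$$
Taking $d=\mu(p-\nabla\tilde c(x,\mu))/L$ gives $\|p-\nabla\tilde c(x,\mu)\|\le2\sqrt{\kappa L}$. Hence, for $p'\in\partial c(x')$ and every $\nu>0$,
$$\|p-p'\|\le4\sqrt{\kappa L}+L\|x-x'\|/\nu.$$
Letting $\nu\to\infty$ and using the triangle inequality proves the claim. ∎

Our constructions start from two globally convex smoothing functions. For both, (iii) follows by passing to the limit in the gradient inequality.

**Example 2.1.** For $\lambda,\gamma_0>0$, the function
$$c_0(x,\mu)=\lambda\sqrt{\|x\|^2+(2\lambda\gamma_0\mu)^2}$$
smooths $\lambda\|x\|$ with constants $(2\lambda^2\gamma_0,\,1/(2\gamma_0))$. Its gradient maps $\mathbb R^n$ onto the open ball of radius $\lambda$.

**Example 2.2.** Let $h(z)=\int_0^z\min\{1,u_+\}\,du$, and let $\tau$ be the first coordinate of $x$. For $\epsilon>0$, the function
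$$c_1(x,\mu)=\mu\,h\big(\epsilon(1-\tau)/\mu-1\big)$$
smooths $\epsilon(1-\tau)_+$ with constants $(3/2,\epsilon^2)$. Indeed, $h'$ is 1-Lipschitz, and $h(z-1)-zh'(z-1)\in[-3/2,0]$ for all $z$.

We modify these functions locally. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. For $e\in\mathbb R^n$ and $\ell>0$, put
$$B_{e,\ell}(x)=\langle e,x\rangle\chi(\|x\|/\ell).$$
This function vanishes for $\|x\|\ge\ell$. There is a constant $M\ge1$, independent of $n$, $e$ and $\ell$, such that
$$\nabla B_{e,\ell}(0)=e,\quad|B_{e,\ell}|\le\ell\|e\|,\quad\|\nabla B_{e,\ell}\|\le M\|e\|,\quad\|\nabla^2B_{e,\ell}\|\le M\|e\|/\ell.\tag{2.2}$$

## 3 SAPG algorithm and convergence analysis

### 3.1 SAPG algorithm

The parameters of the algorithm in [5] are $\mu_0,\gamma_0>0$, $\eta\in(0,1)$, $\alpha>3$ and $\sigma\in(\frac12,1]$. Starting from $x^{-1}=x^0\in\mathcal X$, it runs (1.2) with
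$$\beta_k=\frac{k-1}{k+\alpha-1},\qquad\mu_{k+1}=\frac{\mu_0}{(k+\alpha-1)\ln^\sigma(k+\alpha-1)}.\tag{3.1}$$
Write $F_k=\tilde c(\cdot,\mu_{k+1})$ and $s_k=\gamma_{k+1}\mu_{k+1}$. The number $\gamma_{k+1}$ is the first of $\gamma_k,\eta\gamma_k,\eta^2\gamma_k,\dots$ for which
$$F_k(x^{k+1})\le F_k(y^k)+\langle\nabla F_k(y^k),x^{k+1}-y^k\rangle+\frac{\|x^{k+1}-y^k\|^2}{2s_k}.\tag{3.2}$$

Throughout this section, $\tilde c$ is an $r$-smoothing function. By (vi), $\min\{\gamma_0,\eta/L\}\le\gamma_k\le\gamma_0$. Thus $\{s_k\}$ is nonincreasing and has the same order as $\{\mu_{k+1}\}$.

### 3.2 Some basic estimations

Put $\tilde f=\tilde c+g$, fix a minimizer $x^*$, and set
$$v_k=x^k-x^{k-1},\quad q_k=\|x^{k+1}-y^k\|,\quad a_k=G\gamma_0\mu_{k+1},\quad t_k=\frac{k+\alpha-1}{\alpha-1}.$$
For $x\in\mathcal X\cap\operatorname{dom}g$, define the defect $J_k(x)$ by
$$\tilde f(x^{k+1},\mu_{k+1})=\tilde f(x,\mu_{k+1})+\frac{\|x-y^k\|^2-\|x-x^{k+1}\|^2}{2s_k}+J_k(x).\tag{3.3}$$
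Lemma 3.2 of [5] asserts that $J_k\le0$. The next lemma takes its place.

**Lemma 3.1.** *For $x\in\mathcal X\cap\operatorname{dom}g$:*

- *(i) if $y^k\in\mathcal X_{r(\mu_{k+1})}$, then $J_k(x)\le0$;*
- *(ii) in all cases, $2s_kJ_k(x)\le2a_k\|x^{k+1}-x\|-q_k^2$.*

*Proof.* The point $x^{k+1}$ minimizes the $1/s_k$-strongly convex function $g+\langle\nabla F_k(y^k),\cdot\rangle+\|\cdot-y^k\|^2/(2s_k)$ on $\mathcal X$. Therefore
$$J_k(x)\le F_k(x^{k+1})-F_k(x)-\langle\nabla F_k(y^k),x^{k+1}-x\rangle-\frac{q_k^2}{2s_k}.\tag{3.4}$$
For (i), use (3.2) and the gradient inequality at $y^k$. For (ii), convexity on $\mathcal X$ gives
$$F_k(x^{k+1})-F_k(x)\le\langle\nabla F_k(x^{k+1}),x^{k+1}-x\rangle.$$
Now apply Lemma 2.1 and $Gs_k\le a_k$. ∎

We use the energy functions of [1, 5] and keep track of the defect. For $k\ge1$, let
$$W_k=\tilde f(x^k,\mu_k)+\kappa\mu_k-f^*,\qquad u^k=x^{k-1}+t_{k-1}v_k,$$
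$$E_k=2s_{k-1}t_{k-1}^2W_k+\|u^k-x^*\|^2,\qquad H_k=2s_{k-1}W_k+\|v_k\|^2.$$
By (2.1), $W_k\ge f(x^k)-f^*\ge0$. Also put $u^0=x^0$, $E_0=\|x^0-x^*\|^2$ and $\bar x^k=(1-1/t_k)x^k+x^*/t_k$. Since $\beta_kt_k=t_{k-1}-1$,
$$t_k(y^k-\bar x^k)=u^k-x^*,\qquad t_k(x^{k+1}-\bar x^k)=u^{k+1}-x^*.\tag{3.5}$$

**Lemma 3.2.** *For $k\ge1$,*
$$E_{k+1}\le E_k-\frac{2(\alpha-3)}{\alpha-1}s_kt_kW_k+4\kappa s_kt_k\mu_{k+1}+2s_kt_k^2J_k(\bar x^k),\tag{3.6}$$
$$H_{k+1}\le2s_kW_k+\beta_k^2\|v_k\|^2+2s_kJ_k(x^k),\tag{3.7}$$
$$2s_kW_{k+1}+\|x^{k+1}-x^*\|^2\le\|y^k-x^*\|^2+4\kappa s_k\mu_{k+1}+2s_kJ_k(x^*).\tag{3.8}$$
*Inequality (3.6) also holds for $k=0$, without the term in $W_0$.*

*Proof.* By (v) and (2.1), the function $\tilde f(\cdot,\mu_{k+1})+\kappa\mu_{k+1}-f^*$ is at most $W_k$ at $x^k$ and at most $2\kappa\mu_{k+1}$ at $x^*$. With (3.3), this gives (3.7) and (3.8).

By convexity on $\mathcal X$, the same function is at most $(1-1/t_k)W_k+2\kappa\mu_{k+1}/t_k$ at $\bar x^k$. Multiply (3.3) at $\bar x^k$ by $2s_kt_k^2$, and use (3.5), $s_k\le s_{k-1}$ and
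$$t_k^2-t_k\le t_{k-1}^2-\frac{\alpha-3}{\alpha-1}t_k.$$
This proves (3.6). For $k=0$, use $t_0=1$ and $\bar x^0=x^*$. ∎

This proof applies to any $\alpha\ge3$ and any nonincreasing sequences $\{\mu_{k+1}\}$ and $\{s_k\}$. For (3.1), the condition $\sigma>\frac12$ gives $\sum s_kt_k\mu_{k+1}<\infty$.

The next two estimates need no convexity outside $\mathcal X$. The first follows the usual treatment of gradient errors, as in [14].

**Proposition 3.1.** *For all large $k$, $\|x^{k+1}-\bar x^k\|\le3ka_k$.*

*Proof.* Let $\bar E_k=E_k+4\kappa\sum_{j\ge k}s_jt_j\mu_{j+1}$. Lemma 3.1(ii), (3.5) and (3.6) give
$$\bar E_{k+1}\le\bar E_k+2a_kt_k\bar E_{k+1}^{1/2},\qquad\text{and hence}\qquad\bar E_{k+1}^{1/2}\le\bar E_k^{1/2}+2a_kt_k.$$
Since $a_jt_j$ is a constant multiple of $\ln^{-\sigma}(j+\alpha-1)$, we have $\sum_{j\le k}a_jt_j\sim ka_kt_k\to\infty$. Thus $\|u^{k+1}-x^*\|\le(2+o(1))ka_kt_k$, and (3.5) completes the proof. ∎

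In a bounded set, fast iterates must turn, and turning dissipates energy. We quantify this with a discrete version of the integration by parts behind the classical interpolation inequality for $\int\|\dot x\|^4$ in terms of $\sup\|x\|^2\int\|\ddot x\|^2$.

**Proposition 3.2.** *If $\mathcal X$ has finite diameter $D>0$, then $\|x^{k+1}-\bar x^k\|\le18(D^2a_k)^{1/3}$ for all large $k$.*

*Proof.* Write $V=\|v_{k+1}\|$. Lemma 3.1(ii) and (3.7) give
$$H_{k+1}\le H_k-q_k^2+2a_kV.\tag{3.9}$$
Moreover,
$$\|y^k-x^*\|^2-\|x^{k+1}-x^*\|^2-q_k^2=2\langle y^k-x^{k+1},x^{k+1}-x^*\rangle\le2Dq_k.$$
Hence (3.8) and Lemma 3.1(ii) give $H_{k+1}\le V^2+2Dq_k+O(1/k)$, so
$$H_{k+1}^2\le3V^4+12D^2q_k^2+O(k^{-2}).\tag{3.10}$$

Let $S_k=\|v_k\|^2\langle v_k,x^k-x^*\rangle$ and $\delta=\|v_{k+1}-v_k\|$. Then $\delta\le2D$ and $\delta\le q_k+\alpha D/k$. The derivative of $v\mapsto\|v\|^2v$ has norm $3\|v\|^2$. Therefore
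$$\begin{aligned}
S_{k+1}-S_k&=V^4+\big\langle V^2v_{k+1}-\|v_k\|^2v_k,\ x^k-x^*\big\rangle\\
&\ge V^4-3D(V+\delta)^2\delta\ \ge\ V^4-6DV^2\delta-12D^2\delta^2\\
&\ge\tfrac12V^4-30D^2\delta^2\ \ge\ \tfrac12V^4-60D^2q_k^2-O(k^{-2}).
\end{aligned}\tag{3.11}$$
Define $\Phi_k=H_k-S_k/(64D^2)$. As $|S_k|\le D^2H_k$, we have $\frac{63}{64}H_k\le\Phi_k\le\frac{65}{64}H_k$. Combining (3.9)–(3.11) yields
$$\begin{aligned}
\Phi_{k+1}-\Phi_k&\le-\frac{q_k^2}{16}-\frac{V^4}{128D^2}+2a_kV+O(k^{-2})\\
&\le-\frac{H_{k+1}^2}{384D^2}+2a_kH_{k+1}^{1/2}+O(k^{-2}).
\end{aligned}\tag{3.12}$$

Put $b_k=(1536D^2a_k)^{2/3}$. Then $kb_k\to\infty$ and $b_k-b_{k+1}=O(b_k/k)=o(b_k^2)$. Choose $K$ large, and suppose that $\Phi_{k+1}>2b_{k+1}$ for some $k\ge K$. Then $H_{k+1}\ge b_k$, so $2a_kH_{k+1}^{1/2}\le H_{k+1}^2/(768D^2)$. Since $k^{-2}=o(b_k^2)$, (3.12) implies
$$\Phi_k\ge\Phi_{k+1}+\frac{\Phi_{k+1}^2}{900D^2}>2b_k.\tag{3.13}$$

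If $\Phi_k>2b_k$ infinitely often, backward induction gives (3.13) for every $k\ge K$. Then
$$\frac1{\Phi_{k+1}}-\frac1{\Phi_k}\ge\frac1{900D^2+\Phi_K},$$
so $\Phi_k=O(1/k)$. This contradicts $kb_k\to\infty$.

Thus $\Phi_k\le2b_k$ eventually, and
$$\|v_{k+1}\|\le(128b_k/63)^{1/2}\le17(D^2a_k)^{1/3}.$$
Finally, $\|x^{k+1}-\bar x^k\|\le\|v_{k+1}\|+D/t_k$ and $1/t_k=o(a_k^{1/3})$. ∎

### 3.3 Convergence rate and sequential convergence

**Theorem 3.1.** *Let $\tilde c$ be an $r$-smoothing function with constants $(\kappa,L)$. Suppose that one of the following holds for all sufficiently small $\mu$:*

- *(a) $\mathcal X$ has finite diameter $D>0$ and $r(\mu)\ge24(\gamma_0^2\kappa LD)^{1/3}\mu^{2/3}$;*
- *(b) $r(\mu)\ge24\gamma_0(\kappa L\mu_0)^{1/2}\big(\mu/\ln^\sigma(1/\mu)\big)^{1/2}$.*

*Then the SAPG iterates satisfy $f(x^k)-f^*=o(\ln^\sigma k/k)$ and converge to a minimizer of (1.1).*

*Proof.* We first show that the defect is eventually nonpositive. In case (a), $r(\mu_{k+1})^2\ge36a_k(D^2a_k)^{1/3}$. In case (b), $r(\mu_{k+1})^2\ge(9-o(1))ka_k^2$. So Propositions 3.1 and 3.2 give, for large $k$,
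$$r(\mu_{k+1})^2\ge2a_k\|x^{k+1}-\bar x^k\|.$$
Either $y^k\in\mathcal X_{r(\mu_{k+1})}$ or $q_k>r(\mu_{k+1})$. In both cases, Lemma 3.1 gives $J_k(\bar x^k)\le0$. By (3.6), $\{u^k\}$ is bounded and
$$\sum_ks_kt_kW_k<\infty.\tag{3.14}$$

Each $x^k$ is a convex combination of $x^{k-1}$ and $u^k$. Thus $\{x^k\}$ is bounded, and $v_k=(u^k-x^{k-1})/t_{k-1}=O(1/k)$. It follows that
$$\operatorname{dist}(y^k,\mathcal X)=O(1/k)=o(r(\mu_{k+1})).$$
By Lemma 3.1(i), $J_k\le0$ on $\mathcal X\cap\operatorname{dom}g$ for all large $k$.

The rest is the argument of [1, 5], which we include for completeness. Multiply (3.7) by $t_k^2$, and use $t_k^2\le t_{k-1}^2+t_k$ and $(t_{k-1}-1)^2\le t_{k-1}^2-t_{k-1}$. For large $k$, this gives
$$t_k^2H_{k+1}\le t_{k-1}^2H_k+2s_kt_kW_k-t_{k-1}\|v_k\|^2.$$
By (3.14), $t_{k-1}^2H_k$ converges and $\sum t_k\|v_k\|^2<\infty$. Since $s_{k-1}=O(s_k)$, we also have $\sum t_{k-1}H_k<\infty$. The limit must therefore be zero. Hence
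$$f(x^k)-f^*\le W_k=o\big(1/(k^2\mu_k)\big)=o(\ln^\sigma k/k).$$

Next, let $w_k=(\|x^k-x^*\|^2-\|x^{k-1}-x^*\|^2)_+$. Expanding $\|y^k-x^*\|^2$ in (3.8) gives, for large $k$,
$$t_kw_{k+1}\le(t_{k-1}-1)w_k+2t_k\|v_k\|^2+4\kappa s_kt_k\mu_{k+1}.$$
Thus $\sum w_k<\infty$, and $\|x^k-x^*\|$ converges for every minimizer $x^*$. By lower semicontinuity, every cluster point of $\{x^k\}$ is a minimizer. Taking one of them as $x^*$ completes the proof. ∎

**Remark 3.1.** One may instead replace $y^k$ by $P_{\mathcal X}y^k$ in $T_k$ and in (3.2), following [6]. Since $\|x-P_{\mathcal X}y^k\|\le\|x-y^k\|$ for $x\in\mathcal X$, the defect in (3.3) is then nonpositive. With this extra projection, the rate and the sequential convergence hold under the original hypotheses of [5].

## 4 Sharpness of the two widths

Fix any parameters $\mu_0,\gamma_0,\eta,\alpha,\sigma$ of the SAPG algorithm. In this section $g=0$ and $\nu_k:=\mu_{k+1}$. We use repeatedly that
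$$k\nu_k\to0,\qquad\nu_{k+1}/\nu_k=1-(1+o(1))/k.\tag{4.1}$$

### 4.1 Realizing a prescribed sequence

**Lemma 4.1.** *Let $r$ be a width, let $\{x^k\}\subset\mathcal X$ with $x^{-1}=x^0$, and define $y^k$ by (1.2) and (3.1). Suppose that*
$$y^k-x^{k+1}=d_kn_k+\gamma_0\nu_kp_k\qquad(k\ge0),\tag{4.2}$$
*where $d_k\ge0$, $n_k$ is a unit outward normal to $\mathcal X$ at $x^{k+1}$, and:*

- *(A) $(d_k-r(2\nu_k))/\nu_k\to\infty$;*
- *(B) $\min_{k/5\le j<k}\|y^k-y^j\|/\nu_k\to\infty$;*
- *(C) either $p_k\to0$ and $y^k-n_k\to0$, or $\{p_k\}$ is bounded and $\|y^k\|\to\infty$.*

*Then, for some $\lambda,\kappa>0$, the function $\lambda\|x\|$ has an $r$-smoothing function with constants $(\kappa,1/\gamma_0)$ for which SAPG generates $\{x^k\}$. This smoothing function is $C^\infty$ on $\mathbb R^n\times(0,\infty)$.*

*Proof.* Take $\lambda>\sup_k\|p_k\|$ and $c_0$ from Example 2.1. Put
$$e_k=p_k+\lambda n_k-\nabla c_0(y^k,\nu_k),\qquad\ell=12\gamma_0M\lambda,$$
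$$U_k=\{x:\|x-y^k\|\le\ell\nu_k\}\times[\nu_k/2,2\nu_k].$$
Note that $\|e_k\|\le3\lambda$.

Suppose that $j<k$ and $U_j\cap U_k\ne\emptyset$. Then $\nu_j\le4\nu_k$ and $\|y^k-y^j\|\le5\ell\nu_k$. For large $k$, the first inequality forces $j\ge k/5$, and the second then contradicts (B). Also,
$$\operatorname{dist}(y^k,\mathcal X)\ge\langle n_k,y^k-x^{k+1}\rangle\ge d_k-\lambda\gamma_0\nu_k.$$
Using (A), we can therefore choose $K$ such that, for all $k\ge K$ and $j<k$,
$$U_j\cap U_k=\emptyset,\qquad\operatorname{dist}(y^k,\mathcal X)\ge d_k-\lambda\gamma_0\nu_k>r(2\nu_k)+\ell\nu_k.\tag{4.3}$$

By Example 2.1, there is a $C^\infty$ map $m:(0,\infty)\to\mathbb R^n$, compactly supported in $(\nu_K,\infty)$, with
$$\nabla c_0(y^k-m(\nu_k),\nu_k)=p_k\qquad(0\le k<K).$$
Let $\psi:\mathbb R\to[0,1]$ be $C^\infty$, supported in $[\frac12,2]$, with $\psi(1)=1$. Define
$$\tilde c(x,\mu)=c_0(x-m(\mu),\mu)+\sum_{k\ge K}\psi(\mu/\nu_k)\,B_{e_k,\ell\nu_k}(x-y^k).\tag{4.4}$$
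The sum is locally finite for $\mu>0$, and its terms are supported in the disjoint sets $U_k$. The first term of (4.4) is a globally convex smoothing function of $\lambda\|x\|$ with $L=1/(2\gamma_0)$.

We check that adding the sum preserves Definition 2.1, using (2.2).

- The sum is at most $6\lambda\ell\mu$ in absolute value, and its derivative in $\mu$ is at most $3\lambda\ell\max|\psi'|$ in absolute value. This gives (ii) and (v).
- On $U_k$, its Hessian has norm at most $3M\lambda/(\ell\nu_k)\le1/(2\gamma_0\mu)$. This gives (vi) with $L=1/\gamma_0$.
- By (4.3), it vanishes on $\mathcal X_{r(\mu)}$. This gives (iv).
- By (C), either $e_k\to0$ or $\|y^k\|\to\infty$. So its gradient tends to zero uniformly on bounded sets as $\mu\downarrow0$. This gives (iii).

Since $L=1/\gamma_0$, the test (3.2) always accepts $\gamma_0$. The gradient $\nabla\tilde c(y^k,\nu_k)$ equals $p_k$ for $k<K$ and $p_k+\lambda n_k$ for $k\ge K$. By (4.2) and (4.3), the point $y^k-\gamma_0\nu_k\nabla\tilde c(y^k,\nu_k)$ is $x^{k+1}$ plus a nonnegative multiple of $n_k$. Its projection onto $\mathcal X$ is $x^{k+1}$, and induction completes the proof. ∎

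Both examples are spirals in $\mathbb R^3=\mathbb C\times\mathbb R$ of the form
$$x^k=(\varrho_ke^{\mathrm i\theta_k},z_k),\qquad\theta_0=0,\quad\theta_{k+1}=\theta_k+\phi_k.\tag{4.5}$$

**Lemma 4.2.** *Suppose that $\phi_k\to0$, $k\phi_k\to\infty$, $\phi_{k+1}-\phi_k=O(\phi_k/k)$ and $\varrho_{k+1}-\varrho_k=O(\varrho_k/k)$. Then*
$$y^k-x^{k+1}=(\varrho_k\phi_k^2e^{\mathrm i\theta_{k+1}},0)+O\Big(\varrho_k\phi_k^3+\frac{\varrho_k\phi_k+|z_k-z_{k-1}|}k+|\Delta^2\varrho_k|+|\Delta^2z_k|\Big).$$

*Proof.* We have $y^k-x^{k+1}=-\Delta^2x^k-(1-\beta_k)(x^k-x^{k-1})$. The last term is $O((\varrho_k\phi_k+|z_k-z_{k-1}|)/k)$. The complex component of $-\Delta^2x^k$, divided by $e^{\mathrm i\theta_k}$, is
$$2\varrho_k-\varrho_{k-1}e^{-\mathrm i\phi_{k-1}}-\varrho_{k+1}e^{\mathrm i\phi_k}=\varrho_k(2-2\cos\phi_k)-\Delta^2\varrho_k+O(\varrho_k\phi_k/k).$$
Finally, $(2-2\cos\phi_k)e^{\mathrm i\theta_k}=\phi_k^2e^{\mathrm i\theta_{k+1}}+O(\phi_k^3)$. ∎

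### 4.2 Bounded feasible sets

**Theorem 4.1.** *Let $r$ be a width with $r(\mu)=o(\mu^{2/3})$ as $\mu\downarrow0$, and let $\mathcal X$ be the unit ball of $\mathbb R^3$. For every choice of SAPG parameters, there are $\lambda>0$, an $r$-smoothing function of $f(x)=\lambda\|x\|$ with $L=1/\gamma_0$, and an initial point such that*
$$f(x^k)=\max_{\mathcal X}f=\lambda>0=f^*\qquad\text{for all }k.$$
*The cluster points of $\{x^k\}$ form a great circle.*

*Proof.* Let $\zeta_k=\sup_{j\ge k}r(2\nu_j)/\nu_j^{2/3}$, which decreases to zero. Define
$$\omega_0=1+\zeta_0^{1/4},\qquad\omega_{k+1}=\max\Big\{\zeta_{k+1}^{1/4},\ \Big(\frac{k+1}{k+2}\Big)^{1/12}\omega_k\Big\}.$$
Then $\{\omega_k\}$ is nonincreasing, $\omega_k^4\ge\zeta_k$, and $\omega_k\ge(k+1)^{-1/12}$. Its limit is zero: otherwise the second entry would eventually always be the maximum, which itself forces $\omega_k\to0$.

Use (4.5) with
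$$\phi_k=z_k=\min\{\tfrac12,\omega_k\nu_k^{1/3}\},\qquad\varrho_k=(1-z_k^2)^{1/2}.$$
Every $x^k$ lies on the unit sphere. By (4.1), for large $k$,
$$\frac{\phi_k}{4k}\le\phi_k-\phi_{k+1}\le\frac{\phi_k}k.\tag{4.6}$$
Lemma 4.2 gives
$$y^k-x^{k+1}=\phi_k^2x^{k+1}+O(\phi_k^3+\phi_k/k)=\phi_k^2x^{k+1}+o(\nu_k),\tag{4.7}$$
because $\omega_k\to0$ and $\phi_k\ln^\sigma k\to0$. Thus (4.2) and (C) hold with $d_k=\phi_k^2$ and $n_k=x^{k+1}$.

Condition (A) holds because, for large $k$,
$$r(2\nu_k)/d_k\le\omega_k^2\to0,\qquad\nu_k/d_k\le\nu_k^{1/3}(k+1)^{1/6}\to0.$$

For (B), let $k/5\le j<k$. Since $P_{\mathcal X}$ is nonexpansive and $\nu_j=O(\nu_k)$, (4.7) gives
$$\|y^k-y^j\|\ge\|x^{k+1}-x^{j+1}\|-o(\nu_k),$$
uniformly in $j$. Put $\Theta=\sum_{i=j+1}^k\phi_i$. If $\Theta\le\pi$, the complex components of $x^{k+1}$ and $x^{j+1}$ are at distance at least $\sqrt3\sin(\Theta/2)\ge\phi_k/2$. If $\Theta>\pi$, their heights differ by at least $\Theta/(4k)>\pi/(4k)$, by (4.6). Both bounds, divided by $\nu_k$, tend to infinity.

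Lemma 4.1 now applies. Since $z_k\to0$, $\phi_k\to0$ and $\sum\phi_k=\infty$, the cluster set is the equator. ∎

**Remark 4.1.** This problem satisfies every hypothesis of [5], so Theorems 3.1 and 3.2 there do not hold as stated. The line search plays no part, since $\gamma_k=1/L$ throughout. The same example therefore applies to the inexact algorithm of [5, Theorem 3.3], with zero errors.

### 4.3 Unbounded feasible sets

**Theorem 4.2.** *Let $r$ be a width with $r(\mu)=O\big((\mu/\ln^\sigma(1/\mu))^{1/2}\big)$ as $\mu\downarrow0$. For every choice of SAPG parameters, there are a closed convex set $\mathcal X\subset\mathbb R^3$ containing $0$, a number $\lambda>0$ and an $r$-smoothing function of $f(x)=\lambda\|x\|$ with $L=1/\gamma_0$, such that the iterates started at the minimizer $x^0=0$ satisfy $f(x^k)\to\infty$.*

*Proof.* Choose $A>0$ with $r(2\nu_k)\le A\sqrt k\,\nu_k$ for large $k$. In (4.5), let $z_0=\varrho_0=0$ and
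$$\phi_k=(k+1)^{-1/2},\qquad z_{k+1}-z_k=A(k+1)\nu_k,\qquad\varrho_{k+1}-\varrho_k=\phi_k(z_{k+1}-z_k).$$
Summation gives $z_k\sim Ak^2\nu_k\to\infty$ and $\varrho_k\sim2Ak^{3/2}\nu_k$.

Let $Q$ be the piecewise linear function on $[0,\infty)$ with $Q(z_k)=\varrho_k$. Its slopes $\phi_k$ decrease, so
$$\mathcal X=\{(w,z)\in\mathbb C\times\mathbb R:\ z\ge0,\ |w|\le Q(z)\}$$
is closed and convex. Since $Q(z)\le\varrho_{k+1}+\phi_k(z-z_{k+1})$, the vector $(e^{\mathrm i\theta_{k+1}},-\phi_k)$ is an outward normal at $x^{k+1}$.

By (4.1), every error term in Lemma 4.2 is $O(\nu_k)$. In particular $\varrho_k\phi_k^3=O(\nu_k)$, so
$$y^k-x^{k+1}=\varrho_k\phi_k^2(e^{\mathrm i\theta_{k+1}},-\phi_k)+O(\nu_k).$$
Thus (4.2) holds with $\{p_k\}$ bounded and $d_k\sim2A\sqrt k\,\nu_k$. This gives (A).

The height of $y^k$ is $z_{k+1}+O(\nu_k)$, which gives (C). Condition (B) follows from $z_{k+1}-z_{j+1}\ge Ak\nu_k$ for $j<k$. Lemma 4.1 applies, and $f(x^k)\ge\lambda z_k\to\infty$. ∎

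The constant $\kappa$ of this example depends on $A$, as Theorem 3.1(b) requires. For the widths $r(\mu)=\mu^p$ with $\frac12<p<\frac23$, SAPG thus converges on every bounded feasible set and can diverge on an unbounded one.

## 5 The optimal rate with convexity only on the feasible set

We now take $r=0$ and ask whether other parameters in (1.2) can recover the rate $O(1/N)$.

Fix $\Gamma\ge1$. The *record* of iteration $k$ consists of:

- the point $y^k$;
- the trial points $T_k(\mu,\gamma)$ for all $\mu>0$ and $0<\gamma\le\Gamma/L$;
- the values of $f$, $\tilde c(\cdot,\mu')$ and $\nabla\tilde c(\cdot,\mu')$ at these points, for all $\mu'>0$.

A *$\Gamma$-rule* runs (1.2) from $x^{-1}=x^0$. It chooses $\beta_k\in[0,1]$ as a function of the records of the earlier iterations. It then chooses $\mu_{k+1}>0$ and $\gamma_{k+1}\in(0,\Gamma/L]$ using also the record of iteration $k$. It may know $\kappa$, $L$, the horizon $N$ and a bound $R$ on the distance from $x^0$ to a minimizer.

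This class contains the prescribed schedules in these ranges, SAPG with $\gamma_0\le\Gamma/L$, backtracking in both $\gamma$ and $\mu$, and restarts based on past values or gradients.

### 5.1 Lower bound

**Theorem 5.1.** *There is an absolute constant $C_0>0$ with the following property. For all $\kappa,L,R>0$, $N\ge1$ and every $\Gamma$-rule, there is a problem (1.1) on a polyhedron in $\mathbb R^{N+1}$ such that $g=0$, $c$ has a $0$-smoothing function with constants $(\kappa,L)$, a minimizer lies within distance $R$ of $x^0=0$, and*
$$\min_{0\le k\le N}f(x^k)-f^*\ge\frac{C_0}{\sqrt\Gamma}\cdot\frac{R\sqrt{\kappa L}}{N^{3/4}}.$$

*Proof.* We use a resisting oracle in the sense of [11]. Whenever the iterates become fast, a new face of $\mathcal X$ cuts off $y^k$, and we cancel the gradient there.

*Normalization.* For $a,b,d>0$, replace $\tilde c$ by $a\tilde c(x/b,\mu/d)$ and $\mathcal X$ by $b\mathcal X$. This changes $(\kappa,L,R)$ to $(a\kappa/d,\,adL/b^2,\,bR)$, which can be any positive triple. It maps $\Gamma$-rules to $\Gamma$-rules, and multiplies both the error and $R\sqrt{\kappa L}$ by $a$. So it suffices to treat $(\kappa,L,R)=(2,M+1,\sqrt2)$. In particular, $\gamma\le\Gamma$. Put
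$$\phi=N^{-1/2},\qquad V=\frac1{4N},\qquad\delta=\frac{\phi V}{10},\qquad\epsilon=\sqrt{\delta/\Gamma}=(40\Gamma)^{-1/2}N^{-3/4}.$$

*Construction.* Write $x=(\tau,\xi_0,\dots,\xi_{N-1})$, and let $e$ be the unit vector of the coordinate $\tau$. Let $\tau^k$ and $\xi_j^k$ be the coordinates of $x^k$, and put $w_k=\tau^k-\tau^{k-1}$. Take $c(x)=\epsilon(1-\tau)_+$. Start with no constraints and the smoothing function $c_1$ of Example 2.2.

At iteration $k=0,\dots,N-1$, once the rule has chosen $\beta_k$, add the constraint
$$\xi_k\ge\phi(\tau-\tau^k-\delta).\tag{5.1}$$
Call $k$ *marked* if $\beta_kw_k\ge V$. In that case, also add to the smoothing function the term
$$\pi_k(\mu)B_{\epsilon e,\epsilon^2}(x-y^k),\qquad\pi_k(\mu)=\min\Big\{1,\frac\mu{\epsilon^2}\Big\}\,h'\Big(\frac{\epsilon(1-\tau(y^k))}\mu-1\Big).\tag{5.2}$$
Give the rule the record of iteration $k$ for the current problem. Let $\mathcal X$ and $\tilde c$ be the final set and function.

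*Behavior of one iteration.* We prove by induction that:

- $x^0\le\dots\le x^k$ coordinatewise;
- $\xi_j^k=0$ for $j\ge k$;
- $\xi_j^k\ge4\delta$ for every marked $j<k$.

These statements hold for $k=0$. Assume them for $k$. Then $y^k\ge x^k$, and $x^k$ satisfies the new constraint as well as the earlier ones. For marked $j<k$, we have $\xi_j(y^j)=0$, so
$$\|y^k-y^j\|\ge4\delta.\tag{5.3}$$
Since $\epsilon^2\le\delta$, the earlier terms (5.2) vanish near $y^k$.

The gradient of $c_1$ at $y^k$ is a nonpositive multiple of $e$ of norm at most $\epsilon$, and it vanishes for $\mu\ge\epsilon$. If $k$ is marked, (5.2) multiplies this gradient by $(1-\mu/\epsilon^2)_+$. Hence each trial point is the projection of $y^k+be$, where
$$0\le b\le\Gamma\epsilon^2=\delta,\qquad\text{and}\quad b\le\delta\epsilon\ \text{ if $k$ is marked}.\tag{5.4}$$

This projection has $\xi_j=\max\{\xi_j(y^k),\phi(\tau-\tau^j-\delta)\}$ for $j\le k$, and $\xi_j=0$ for $j>k$. Its first coordinate solves
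$$\tau+\phi\sum_{j\le k}\big(\phi(\tau-\tau^j-\delta)-\xi_j(y^k)\big)_+=\tau^k+\beta_kw_k+b.$$
The left side has slopes in $[1,2]$, because $N\phi^2=1$. It equals $\tau^k$ at $\tau=\tau^k$, because $x^k$ is feasible and $y^k\ge x^k$. Therefore
$$\tfrac12(\beta_kw_k+b)\le\tau-\tau^k\le\beta_kw_k+b,\tag{5.5}$$
and the first coordinates of any two trial points differ by at most $\delta$. In particular, $x^{k+1}\ge x^k$. If $k$ is marked, then $\xi_k^{k+1}\ge\phi(V/2-\delta)\ge4\delta$. This completes the induction.

*Consistency of the records.* Every trial point of iteration $k$ has $\tau\le\tau^{k+1}+\delta$ and $\xi_j=0$ for $j>k$. It therefore satisfies all later constraints, and it is also the projection onto the final set $\mathcal X$.

Let $k$ be marked. Then $y^k$ violates (5.1) by at least $\phi(V-\delta)\ge9\delta$, so $\operatorname{dist}(y^k,\mathcal X)\ge9\delta/\sqrt2$. By (5.3), $y^k$ is at distance at least $4\delta$ from every later $y^j$ and every earlier marked $y^j$. For an unmarked $j<k$, the inequality $w_k\ge V$ gives
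$$\tau(y^j)<\tau^j+V\le\tau^k\le\tau(y^k)-V.$$
So the terms (5.2) have disjoint supports, and each support misses $\mathcal X$ and all the other extrapolated points. All records are therefore those of the final problem.

*Admissibility.* Since $\tilde c=c_1$ on $\mathcal X$, condition (iv) holds with $r=0$. The function $\pi_k$ takes values in $[0,1]$, is $3/\epsilon^2$-Lipschitz, tends to zero as $\mu\downarrow0$, and vanishes for $\mu\ge\epsilon$. Conditions (i)–(iii) follow. By (2.2), (v) holds with constant $3/2+3\epsilon\le2$, and (vi) holds with constant $\epsilon^2+M\le M+1$. The point $(1,\phi,\dots,\phi)$ is feasible and has norm $\sqrt2$, so it is a minimizer and $f^*=0$.

*The error.* By (5.4) and (5.5), $w_{k+1}\le V+\delta$ if $k$ is unmarked, and $w_{k+1}\le w_k+\delta\epsilon$ if $k$ is marked. Hence
$$w_k\le V+\delta+N\delta\epsilon\le2V.$$
It follows that $\tau^k\le2NV=\frac12$, and so $f(x^k)\ge\epsilon/2$ for all $k\le N$. ∎

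### 5.2 A matching upper bound

The exponent $3/4$ is attained by shortening the step by a factor of order $\sqrt N$.

**Theorem 5.2.** *Let $\tilde c$ be a $0$-smoothing function with constants $(\kappa,L)$, and let a minimizer $x^*$ satisfy $\|x^0-x^*\|\le R$. Run (1.2) for $N$ iterations with*
$$\beta_k=\frac{(k-1)_+}{k+2},\qquad\gamma_{k+1}=\frac1{2L\sqrt N},\qquad\mu_{k+1}=\mu:=R\sqrt{L/\kappa}\,N^{-3/4}.$$
*Then $f(x^N)-f^*\le16R\sqrt{\kappa L}\,N^{-3/4}$.*

*Proof.* Use the notation of Section 3 with $\alpha=3$. Put $\rho=1/(2\sqrt N)$, $s=\rho\mu/L$, $F=\tilde c(\cdot,\mu)$ and $z=P_{\mathcal X}y^k$. Both $\|z-y^k\|$ and $\|x^{k+1}-z\|$ are at most $q_k$. The descent lemma and the gradient inequality at $z$ give, for $x\in\mathcal X$,
$$F(x^{k+1})-F(x)\le\langle\nabla F(z),x^{k+1}-x\rangle+\frac\rho{2s}q_k^2.$$
Substitute this in (3.4), and use $\|\nabla F(z)-\nabla F(y^k)\|\le\rho q_k/s$ and $\rho\le\frac12$. We obtain
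$$sJ_k(x)\le\rho q_k\|x^{k+1}-x\|-\tfrac14q_k^2\le\rho^2\|x^{k+1}-x\|^2.$$
By (3.5) and (3.6),
$$\Big(1-\frac1{2N}\Big)E_{k+1}\le E_k+4\kappa s\mu t_k.$$
Now $(1-\frac1{2N})^N\ge\frac12$, $t_{N-1}=(N+1)/2$ and $\sum_{k<N}t_k\le2t_{N-1}^2$. Hence $E_N\le2R^2+16\kappa s\mu t_{N-1}^2$, and
$$f(x^N)-f^*\le W_N\le\frac{8LR^2}{\mu N^{3/2}}+8\kappa\mu.\tag{5.6}$$
The choice of $\mu$ gives the result. ∎

The same proofs settle the corresponding question for FISTA-type iterations without smoothing.

**Corollary 5.1.** *Consider (1.1), where now $c$ has an $L$-Lipschitz gradient on $\mathbb R^n$ and is assumed convex only on $\mathcal X$, and a minimizer lies within distance $R$ of $x^0$. Among the rules above, with $\nabla c$ in place of $\nabla\tilde c$ and step sizes at most $\Gamma/L$, the optimal dimension-free error after $N$ iterations lies between*
$$\frac{C_1LR^2}{\Gamma N^{3/2}}\qquad\text{and}\qquad\frac{8LR^2}{N^{3/2}},$$
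*where $C_1>0$ is an absolute constant.*

*Proof.* The upper bound is the derivation of (5.6) with $F=c$, $\mu=1$ and $\kappa=0$.

For the lower bound, apply the construction of Theorem 5.1 with $\mu$ fixed at $\epsilon/4$, and take $\tilde c(\cdot,\epsilon/4)$ as the objective. Its gradient is $4(M+1)/\epsilon$-Lipschitz. Its minimum on $\mathcal X$ is zero, attained at $(1,\phi,\dots,\phi)$, and it is at least $\epsilon/8$ at feasible points with $\tau\le\frac12$. The error divided by $LR^2$ is therefore at least $\epsilon^2/(64(M+1))$. Rescaling gives all $L$ and $R$. ∎

## 6 Conclusions

We have determined how much convexity the SAPG algorithm needs outside its feasible set, when the loss is convex and the other smoothing conditions hold globally. The critical width is of order $\mu^{2/3}$ for bounded sets and $(\mu/\ln^\sigma(1/\mu))^{1/2}$ in general. Explicit multiples of these widths give the rate $o(\ln^\sigma k/k)$ and convergence of the iterates. Widths of smaller order allow failure even for a multiple of the Euclidean norm in $\mathbb R^3$.

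With convexity on the feasible set alone, the parameter rules of Section 5 can attain the dimension-free rate $N^{-3/4}$ and no better. Recovering the rate $o(\ln^\sigma k/k)$ under that hypothesis is possible by changing the iteration, for example with the projection in Remark 3.1.
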